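# The Three Rates of Smoothed Online Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream of instances is *smoothed* if each instance, given the past, has bounded density with respect to a reference measure that the learner does not know. Dasgupta and So (2024) showed that on such streams, in upper doubling spaces, the nearest neighbor rule makes sublinearly many mistakes. We determine how few mistakes are possible, for every measurable class of binary label functions. The optimal almost-sure number of mistakes in $N$ rounds is finite, $o(\sqrt N)$, or $o(N)$. Infinite Littlestone and VCL trees decide which case occurs, and neither little-$o$ bound can be improved. We also show that the minimax mistake bound for VC dimension $d$ and smoothness $\sigma\le 1/2$ is $\Theta(\min\{N,\sqrt{dN/\sigma}\})$, with no logarithmic factors. Both results extend to processes dominated at any power rate. The proofs rest on a learner that stores only its mistakes and ensures that they could have arrived in very few orders.

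> **Algorithm 1: the condensed version of a prediction rule $A$**
> 1. Let the memory $S$ be empty.
> 2. For $n=1,2,\dots$, receive $X_n$ and predict $A(S,X_n)$.
> 3. If the prediction was wrong, append $(X_n,\eta(X_n))$ to $S$.

## 1 Introduction

An online learner meets its instances one at a time. In round $n$:

- an instance $X_n$ arrives,
- the learner guesses a label $\hat Y_n\in\{0,1\}$,
- it is told the correct label $\eta(X_n)$.

Its performance is measured by the mistake count
$$M_N=\sum_{n=1}^N \mathbf 1\{\hat Y_n\ne\eta(X_n)\}.$$

On arbitrary sequences, even thresholds on the line force $M_N$ to grow linearly. Dasgupta and So (2024) showed that a mild constraint on the process $\mathbb X=(X_n)_n$ removes this obstacle. They call $\mathbb X$ *uniformly dominated* by a finite measure $\nu$ if
$$\Pr(X_n\in E\mid \mathbb X_{<n})\le\varepsilon(\nu(E)),\qquad\text{where }\varepsilon(\delta)\to0\text{ as }\delta\to0 .$$
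Linear $\varepsilon$ gives the *smoothed* processes. In upper doubling spaces, they prove that the nearest neighbor rule has $M_N=o(N)$ almost surely for every measurable $\eta$. The rule needs no knowledge of $\nu$. For smoothed processes and geometrically regular decision boundaries, they also obtain a rate of convergence.

We ask how fast learning can be in this model. For i.i.d. data, Bousquet et al. (2021) found the optimal rate for every class $\mathcal H$ of label functions. For smoothed data with unknown $\nu$, the known optimality results concern classes of finite VC dimension, and are tight only up to logarithms (Block et al., 2024; Blanchard, 2025). We give the exact almost-sure rate for every class.

### 1.1 Main results

**Three rates.** Theorem 5 establishes the last three columns of the table below. A process is *$\alpha$-dominated* if one can take $\varepsilon(\delta)=\delta^\alpha$. In these columns the bounds hold almost surely, and an entry $o(R)$ also asserts that no fixed function of smaller order than $R$ can be guaranteed. For comparison, the i.i.d. column gives the expected mistake bounds implied by Bousquet et al. (2021).

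| The class $\mathcal H$ has | i.i.d. | smoothed | $\alpha$-dominated | uniformly dominated |
|---|---|---|---|---|
| no infinite Littlestone tree | $O(1)$ | finite | finite | finite |
| an infinite Littlestone tree, but no infinite VCL tree | $O(\log N)$ | $o(\sqrt N)$ | $o(N^{1/(1+\alpha)})$ | $o(N)$ |
| an infinite VCL tree | $o(N)$ | $o(N)$ | $o(N)$ | $o(N)$ |

The main contribution is the polynomial upper bound in the middle row. This row contains every VC class with an infinite Littlestone tree, such as halfspaces, as well as classes of infinite VC dimension. The finite and $o(N)$ upper bounds follow from earlier work, and our lower bounds adapt known constructions.

**The minimax bound.** For VC dimension $d$, we give a deterministic learner that makes $O(\sqrt{dN/\sigma})$ mistakes on $\sigma$-smoothed processes, except with exponentially small probability (Theorem 6). It knows none of $\nu$, $\sigma$ and $N$. This matches the lower bound of Blanchard (2025) up to an absolute constant.

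**The method.** A learner that stores only its mistakes has a *losing streak* in its memory: a sequence on which it errs at every step. We show that its mistake count on a dominated process is controlled by the measure of such streaks under the product measure $\nu^k$ (Lemmas 9 and 10). By symmetry, this reduces to counting the orderings of a sample that form a streak.

As a first application, the condensed nearest neighbor rule is consistent on $\mathbb R^D$ for all Borel labels and all $\alpha$-dominated processes. It needs no regularity of $\nu$ and stores a vanishing fraction of the data (Theorem 12).

For the optimal rate, we design a rule whose streaks have two properties. First, a sample of size $k$ is a streak in only $O(d)^k$ of its $k!$ orders, which gives $O(\sqrt N)$. Second, a constant fraction of every long streak lies in a fixed set of arbitrarily small measure, which turns $O$ into $o$. Both follow from making the labels along a streak look like fair coin tosses to a suitable family of gamblers.

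**Notation.** The instance space $(\mathcal X,\rho)$ is complete and separable, $\eta:\mathcal X\to\{0,1\}$ is Borel, and $\nu$ is a finite Borel measure of total mass $|\nu|$. A *sample* is a finite sequence $S=((x_i,y_i))_{i\le k}$ of labeled points. Its prefixes are $S_{\le i}$ and $S_{<i}$, and $S+(x,y)$ appends an example. Its *orderings* are the $k!$ permutations of its positions. Learners are universally measurable and may use an independent random seed. The learners we construct are deterministic, so their guarantees cover processes that react to past predictions.

## 2 Dominated processes and their rates

**Definition 1 (Power domination).** Let $0<\alpha\le1$. A process $\mathbb X$ is *$\alpha$-dominated* by $\nu$ if, for all $n$ and all Borel $E$,
$$\Pr(X_n\in E\mid\mathbb X_{<n})\le\nu(E)^\alpha\qquad\text{a.s.}$$

This forces $|\nu|\ge1$. The case $\alpha=1$ is $\sigma$-smoothness with respect to $\nu/|\nu|$, with $\sigma=1/|\nu|$. The following known example shows where the square root comes from.

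**Example 2 (A slow binary search).** Let $z_1,\dots,z_k$ be the queries of a binary search for a random threshold. Give each of them mass $1/k$, and give mass $1$ to an idle point. In each round, show the next query with probability $1/k$, and otherwise show the idle point. This process is $\frac12$-smoothed. In about $k^2$ rounds it extracts $k/2$ mistakes on average from any learner.

As in Bousquet et al. (2021), a class is *measurable* if $\mathcal H=\{h(\theta,\cdot):\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $h$. All classes below are nonempty and measurable. A sample is *consistent* with $\mathcal H$ if some member of $\mathcal H$ fits it. A problem $(\mathbb X,\eta)$ is *realizable* if, almost surely, every finite prefix of $((X_n,\eta(X_n)))_n$ is consistent with $\mathcal H$.

**Definition 3 (Optimal rate).** The class $\mathcal H$ has *optimal rate $o(R)$* on a family of processes if both of the following hold.

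1. Some learner has $M_N=o(R(N))$ a.s. on every realizable problem whose process is in the family.
2. For every learner and every function $r=o(R)$, there is such a problem on which, a.s., $M_N\ge r(N)$ for infinitely many $N$.

Our families allow all finite measures $\nu$, so the learner cannot depend on $\nu$.

**Definition 4 (Infinite trees; Bousquet et al., 2021).** Consider an infinite rooted tree in which each node carries a tuple of points and has one child for each labeling of that tuple. Suppose the sample along every finite path from the root is consistent with $\mathcal H$. This is an *infinite Littlestone tree* if each node carries one point. It is an *infinite VCL tree* if the nodes at level $m=1,2,\dots$ carry $m$ points.

An infinite VCL tree contains an infinite Littlestone tree, so every class falls under exactly one case of our main theorem.

**Theorem 5 (Three rates).** *Let $\mathcal H$ be a measurable class and let $0<\alpha\le1$. On $\alpha$-dominated processes:*

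1. *If $\mathcal H$ has no infinite Littlestone tree, some learner a.s. makes finitely many mistakes on every realizable problem.*
2. *If $\mathcal H$ has an infinite Littlestone tree but no infinite VCL tree, its optimal rate is $o(N^{1/(1+\alpha)})$. One learner attains this for all $\alpha$.*
3. *If $\mathcal H$ has an infinite VCL tree, its optimal rate is $o(N)$.*

*On the family of all uniformly dominated processes, case 1 is unchanged, and the optimal rate in cases 2 and 3 is $o(N)$.*

For VC classes there is also a bound that is uniform over problems.

**Theorem 6 (Minimax bound).** *There is an absolute constant $C$ with the following property. If $\mathcal H$ has VC dimension at most $d$, where $d\ge1$, then one deterministic learner satisfies*
$$\Pr(M_N\ge k)\le2e^{-k}\qquad\text{for all integers }k\ge\big(CN(d|\nu|)^\alpha\big)^{1/(1+\alpha)},$$
*for all $N,\alpha,\nu$ and all realizable problems whose process is $\alpha$-dominated by $\nu$.*

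*Conversely, for each $d$ there is a class of VC dimension $d$ such that, for every learner and all $N,\alpha$ and $V\ge2$, some such problem with $|\nu|=V$ has*
$$\mathbb E M_N\ge\tfrac1{16}\min\Big\{N,\ \big(N(dV)^\alpha\big)^{1/(1+\alpha)}\Big\}.$$

## 3 Slow convergence on infinite trees

An infinite Littlestone tree lets the adversary replay Example 2 at infinitely many time scales. The masses spent on these replays must be summable, so the adversary falls just short of $\sqrt N$. In a VCL tree, many points can be offered at once, and the waiting time nearly disappears.

**Proposition 7 (Lower bounds).** *Fix a learner and a function $r$. In each case below, there is a realizable problem with independent instances on which, a.s., $M_N\ge r(N)$ infinitely often.*

- *(a) $\mathcal H$ has an infinite Littlestone tree, $r=o(N^{1/(1+\alpha)})$, and the process must be $\alpha$-dominated.*
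- *(b) $\mathcal H$ has an infinite VCL tree, $r=o(N)$, and the process must be $\alpha$-dominated.*
- *(c) $\mathcal H$ has an infinite Littlestone tree, $r=o(N)$, and the process must be uniformly dominated.*

The proof is in Appendix A. To match (a), a learner must prevent the adversary from profiting from the same mass at every time scale, without knowing where that mass is.

## 4 Losing streaks of condensed rules

A *rule* $A$ maps a sample $S$ and a point $x$ to a label. Algorithm 1 turns it into a learner.

**Definition 8 (Streak).** A sample $S$ is a *streak* of $A$ if $A(S_{<i},x_i)\ne y_i$ for every $i$.

The memory of Algorithm 1 is always a streak. So $M_N\ge k$ implies that some subsequence of $X_1,\dots,X_N$, labeled by $\eta$, is a streak of length $k$. The next lemma removes the adaptivity of the process from this event.

**Lemma 9 (Subsequence bound).** *Let $\mathbb X$ be $\alpha$-dominated by $\nu$, let $1\le k\le N$, and let $F\subset\mathcal X^k$ be universally measurable. Then*
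$$\Pr\big(\exists\, n_1<\dots<n_k\le N:\ (X_{n_1},\dots,X_{n_k})\in F\big)\le e^{-k}+\Big(\frac{e^4N}{k}\Big)^{k/\alpha}\nu^k(F).$$

**Lemma 10 (Longest subsequence).** *Let $\mathbb X$ be $\alpha$-dominated by $\nu$. Let $F_k\subset\mathcal X^k$ be universally measurable sets whose union is closed under taking prefixes. Suppose that $\nu^k(F_k)^{1/k}=o(k^{-s})$ for some $s\ge0$. Then a.s. the longest subsequence of $X_1,\dots,X_N$ lying in $\bigcup_kF_k$ has length $o(N^{1/(1+\alpha s)})$.*

Both lemmas are proved in Appendix B. To estimate product measures, we use the symmetry
$$\nu^k(F)=\frac1{k!}\int\#\{\text{orderings of }(x_1,\dots,x_k)\text{ that lie in }F\}\,d\nu^k. \tag{1}$$
Orderings can be counted by removing examples from the back.

**Lemma 11 (Counting orderings).** *Let $S$ be a sample of length $k$. For each reordered subsample $T$ of $S$, give each position $i$ of $T$ a weight $w(T,i)\ge0$. Suppose that reordering $T$ does not change the weight of any example, and that $\sum_iw(T,i)\le\Delta$. Then*
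$$\sum_{\text{orderings }T\text{ of }S}\ \prod_{i=1}^kw(T_{\le i},i)\le\Delta^k .$$

*Proof.* Group the orderings by the position $i$ of $S$ that comes last. By induction on $k$, that group contributes at most $w(S,i)\Delta^{k-1}$. ∎

These tools already give a consistency theorem for a one-pass form of Hart's (1968) condensed nearest neighbor rule. Here $A(S,x)$ is the label of the earliest nearest neighbor of $x$ in $S$, or $0$ if $S$ is empty.

**Theorem 12 (Condensed nearest neighbor).** *Let $\mathcal X=\mathbb R^D$ with any norm. For every Borel $\eta$ and every $\alpha$-dominated process, the condensed nearest neighbor rule a.s. makes $o(N)$ mistakes, and hence stores $o(N)$ examples.*

*Proof.* Let $F_k$ be the set of tuples that are streaks when labeled by $\eta$. The points of such a tuple are distinct.

Fix $0<\theta<1$. By inner regularity, choose compact sets $K_y\subset\{\eta=y\}$ such that $B=\mathcal X\setminus(K_0\cup K_1)$ has $\nu(B)\le\theta^{1/\theta}|\nu|$. The tuples with more than $\theta k$ entries in $B$ have measure at most $(2\theta|\nu|)^k$.

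Now consider a sample of distinct points, labeled by $\eta$, with at most $\theta k$ points in $B$. Call a point *exposed* if it is the only point, or if one of its nearest neighbors among the others has the opposite label. The last point of every prefix of a streak is exposed.

A point $z$ is a nearest neighbor of at most $3^D$ others. Indeed, let two of them be $z+au$ and $z+a'u'$, with unit vectors $u,u'$ and $0<a\le a'$. Then
$$a'\le\|au-a'u'\|\le a\|u-u'\|+a'-a,$$
so $\|u-u'\|\ge1$, and comparing volumes gives the claim.

Thus at most $(1+3^D)\theta k$ points lie in $B$ or have a nearest neighbor in $B$. The remaining exposed points lie in $K_0\cup K_1$ and are separated from one another by at least the distance between $K_0$ and $K_1$. By compactness, their number is at most a constant $P$ independent of $k$.

The same count holds for every subsample. Taking $w$ in Lemma 11 to be the indicator of being exposed, at most $(P+(1+3^D)\theta k)^k$ orderings are streaks. By (1) and $k!\ge(k/e)^k$,
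$$\limsup_{k\to\infty}\nu^k(F_k)^{1/k}\le e(1+3^D)\,\theta\,|\nu| .$$
Let $\theta\to0$ and apply Lemma 10 with $s=0$. ∎

The same counting applies to any order-independent rule with at most $d$ leave-one-out errors, such as the one-inclusion predictor of Haussler et al. (1994). It gives $\nu^k(F_k)\le(d|\nu|)^k/k!$, and so $\nu^k(F_k)^{1/k}=O(1/k)$.

For Theorem 5 we want $o(1/k)$, which a leave-one-out bound does not provide. For example, the rule that places a threshold at the largest negative example has at most two leave-one-out errors, yet every increasing sequence of negative examples is a streak.

## 5 A rule with few streaks

We work with a general description of which samples are possible.

**Definition 13 (Constraint).** A *constraint of dimension at most $d$*, where $d\ge1$, is a universally measurable set $\mathcal A$ of samples with the following properties. It contains the empty sample, it is closed under reordering and under deleting examples, and no tuple of $d+1$ points has all its labelings in $\mathcal A$.

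Fix such a constraint for the rest of this section.

### 5.1 The betting rule

A *bet* is a function $b(S,x,y)\ge0$ with $b(S,x,0)+b(S,x,1)\le2$. Its *capital* on a sample is
$$Z_b(S)=\prod_i b(S_{<i},x_i,y_i).$$
We define two sequences of bets $(a_j)_{j\ge0}$ and $(b_j)_{j\ge0}$ below. Their total capital is
$$Z(S)=\sum_{j\ge0}2^{-j-2}\big(Z_{a_j}(S)+Z_{b_j}(S)\big).$$
It equals $1$ on the empty sample and satisfies $Z(S+(x,0))+Z(S+(x,1))\le2Z(S)$.

The **betting rule** predicts the label $y$ for which $Z(S+(x,y))$ is larger, with ties going to $0$. A mistake therefore cannot increase $Z$. It follows that every streak $S$ satisfies
$$Z_{a_j}(S)\le2^{j+2}\quad\text{and}\quad Z_{b_j}(S)\le2^{j+2}\qquad\text{for all }j\ge0. \tag{2}$$

### 5.2 Betting on nearest neighbor classifiers

Fix a countable dense set $Q\subset\mathcal X$. Let $g_0,g_1,\dots$ enumerate the nearest neighbor classifiers built from finite lists of labeled points of $Q$. Define
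$$a_j(S,x,y)=\begin{cases}3/2&\text{if }y=g_j(x),\\ 1/2&\text{otherwise.}\end{cases}$$

**Lemma 14 (Streaks meet small sets).** *A streak of length $k$ disagrees with $g_j$ in at least $k/3-(j+2)$ positions. Moreover, $\inf_j\nu(g_j\ne\eta)=0$ for every $\nu$ and $\eta$.*

*Proof.* If there are $m$ disagreements, then (2) reads $(3/2)^k3^{-m}\le2^{j+2}$. The first claim follows because $\log_3(3/2)>1/3$ and $\log_32<1$.

For the second, choose compact sets $K_y\subset\{\eta=y\}$ whose union omits arbitrarily little mass. If one is empty, use a constant classifier. Otherwise let $3\tau>0$ be their distance. Cover each $K_y$ by finitely many balls of radius $\tau$ that meet $K_y$ and are centered in $Q$, and label these centers $y$. A point of $K_y$ is within $\tau$ of a center labeled $y$, and at least $2\tau$ from every center with the other label. So the resulting classifier agrees with $\eta$ on $K_0\cup K_1$. ∎

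### 5.3 Betting on free sets

**Definition 15 (Free set).** A set $J$ of positions of $S$ is *free* if all $2^{|J|}$ relabelings of $S$ on $J$ belong to $\mathcal A$. For $0<t\le1$, let
$$W_t(S)=\sum_{J\text{ free in }S}t^{|J|}.$$

Free sets have size at most $d$. If $S\in\mathcal A$, the empty set is free, so $W_t(S)\ge1$. In that case, let $P_{t,S}$ be the distribution on free sets that gives $J$ probability $t^{|J|}/W_t(S)$.

Let $S\in\mathcal A$ and $x\in\mathcal X$. Let $E_y$ be the family of free sets of $S$ that remain free in $S+(x,y)$, and put
$$c_t(S,x)=P_{t,S}(E_0\cap E_1).$$
The free sets of $S+(x,y)$ that omit the new position are the members of $E_y$. Those that contain it are the members of $E_0\cap E_1$ with that position added. Hence
$$\frac{W_t(S+(x,y))}{W_t(S)}=P_{t,S}(E_y)+t\,c_t(S,x). \tag{3}$$
By inclusion–exclusion, the sum of (3) over the two labels is at most $1+c_t(S,x)+2t$. So the following is a bet:
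$$b_j(S,x,y)=\frac{W_t(S+(x,y))}{W_t(S)}\cdot\Big(\frac{1+c_t(S,x)}2+t\Big)^{-1},\qquad t=2^{-j}.$$
For $S\notin\mathcal A$, set $b_j=0$. This completes the definition of the betting rule.

These bets make money if $c_t$ is often small, so on a streak it must usually be large. When it is large, the newest example belongs to many free sets. Few examples can do so, and this nearly identifies which one came last.

**Lemma 16 (Streaks have few orderings).** *A sample in $\mathcal A$ of length $k$ has at most $(C_0d)^k$ orderings that are streaks, where $C_0=2^{51}$.*

*Proof.* For $T\in\mathcal A$ and $j\ge0$, call position $i$ of $T$ *$j$-heavy* if
$$P_{2^{-j},T}(i\in J)\ge2^{-j}/4\qquad\text{or}\qquad2^j\ge|T| .$$
Since $|J|\le d$, at most $4d\,2^j$ positions are $j$-heavy. Let $\ell(T,i)$ be the least $j$ for which $i$ is $j$-heavy, and put $w(T,i)=4^{-\ell(T,i)}$. These weights do not depend on the order of $T$, and
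$$\sum_iw(T,i)\le\sum_{j\ge0}4d\,2^j\,4^{-j}=8d .$$

We claim that every streak $S\in\mathcal A$ of length $k$ satisfies
$$\sum_{i=1}^k\ell_i\le24k,\qquad\text{where }\ell_i=\ell(S_{\le i},i). \tag{4}$$
Given (4), each ordering that is a streak contributes at least $4^{-24k}$ to the sum in Lemma 11. So there are at most $(8d\cdot4^{24})^k$ of them, as required.

To prove (4), fix $j$ and write $t=2^{-j}$ and $c_i=c_t(S_{<i},x_i)$. The ratios of $W_t$ in the capital telescope. Using (2), $W_t(S)\ge1$, and $1+u\le e^u$,
$$2^{j+2}\ \ge\ Z_{b_j}(S)=\frac{W_t(S)}{\prod_i\big(1-\frac{1-c_i}2+t\big)}\ \ge\ \exp\Big(\sum_i\frac{1-c_i}2-tk\Big).$$
Thus at most $4(tk+j+2)$ indices have $c_i<1/2$.

At any other index, the decomposition behind (3) gives
$$P_{t,S_{\le i}}(i\in J)\ge\frac{tc_i}{1+tc_i}\ge\frac t4,$$
so $\ell_i\le j$. Therefore $\#\{i:\ell_i>j\}\le4(2^{-j}k+j+2)$. This number is zero once $2^j\ge k$. Summing over $j$ and using $j+2\le2^{j+1}$,
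$$\sum_i\ell_i=\sum_{j\ge0}\#\{i:\ell_i>j\}\le8k+4\sum_{j:\,2^j<k}2^{j+1}\le24k .\qquad∎$$

## 6 Learning at the optimal rate

We first combine the two properties of streaks for a fixed constraint.

**Proposition 17.** *Let $\mathcal A$ be a constraint of dimension at most $d$, let $\eta$ be any Borel label function, and let $\mathbb X$ be $\alpha$-dominated by $\nu$. Let $L_N$ be the greatest length of a subsequence of $X_1,\dots,X_N$ that, labeled by $\eta$, belongs to $\mathcal A$ and is a streak of the betting rule. Then:*

- *(a) $\Pr(L_N\ge k)\le2e^{-k}$ whenever $k^{1+\alpha}\ge e^6C_0N(d|\nu|)^\alpha$;*
- *(b) $L_N=o(N^{1/(1+\alpha)})$ almost surely.*

*Proof.* Let $F_k$ be the set of $k$-tuples whose labeling by $\eta$ is a streak in $\mathcal A$. The union of these sets is closed under prefixes.

(a) We may assume $k\le N$. By (1) and Lemma 16,
$$\nu^k(F_k)\le(eC_0d|\nu|/k)^k.$$
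The hypothesis implies $(e^4N/k)^{1/\alpha}\cdot eC_0d|\nu|/k\le e^{-1}$. Now apply Lemma 9.

(b) Fix $0<\theta<1$. By Lemma 14, choose $j$ so that $B=\{g_j\ne\eta\}$ has $\nu(B)\le\theta^4|\nu|$. By the same lemma, once $k\ge12(j+2)$, every tuple in $F_k$ has at least $k/4$ entries in $B$.

The tuples with this many entries in $B$ form a symmetric set of measure at most $(2\theta|\nu|)^k$. The integrand in (1) vanishes outside this set, and by Lemma 16 it is at most $(C_0d)^k$ inside. Hence
$$\limsup_{k\to\infty}\ k\,\nu^k(F_k)^{1/k}\le2eC_0d|\nu|\,\theta .$$
Since $\theta$ is arbitrary, Lemma 10 applies with $s=1$. ∎

*Proof of Theorem 6.* Let $\mathcal A$ consist of the samples consistent with $\mathcal H$. This set is analytic, hence universally measurable, and it is a constraint of dimension at most $d$. Run Algorithm 1 with its betting rule. On a realizable problem the memory is a streak in $\mathcal A$, so $M_N\le L_N$. Proposition 17(a) gives the upper bound. The lower bound is proved in Appendix A. ∎

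A class of infinite VC dimension does not supply a constraint in advance, but one can be extracted from the data. We use two results of Bousquet et al. (2021, Sections 3 and 5).

**Theorem 18 (Bousquet et al., 2021).** *Let $\mathcal H$ be measurable.*

- *(a) If $\mathcal H$ has no infinite Littlestone tree, a universally measurable deterministic learner makes finitely many mistakes on every sequence whose finite prefixes are consistent with $\mathcal H$.*
- *(b) If $\mathcal H$ has no infinite VCL tree, there are universally measurable maps $\varphi_m:\mathcal X^1\times\dots\times\mathcal X^m\to\{0,1\}^m$ with the following property. For every infinite sequence of tuples $\xi_i\in\mathcal X^i$, there is an $m$ such that no $h\in\mathcal H$ labels $\xi_i$ by $\varphi_i(\xi_1,\dots,\xi_i)$ for all $i\le m$.*

*Proof of Theorem 5.* All lower bounds are in Proposition 7, and case 1 is Theorem 18(a).

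*Case 2.* The learner works in phases $m=1,2,\dots$. At the start of phase $m$, it holds tuples $\xi_1,\dots,\xi_{m-1}$. Let $\mathcal A_m$ be the set of samples in which no $m$ distinct positions, taken in any order, form a tuple $\xi$ with labels $\varphi_m(\xi_1,\dots,\xi_{m-1},\xi)$. Every $m$-tuple has a forbidden labeling, so this is a constraint of dimension at most $m$.

During the phase, the learner runs Algorithm 1 from empty memory with the betting rule for $\mathcal A_m$. The phase ends as soon as the sample of all its examples leaves $\mathcal A_m$. The learner then takes $\xi_m$ to be the tuple witnessing this, choosing the lexicographically first list of positions.

Each $\xi_m$ consists of observed instances whose true labels are $\varphi_m(\xi_1,\dots,\xi_m)$. By realizability and Theorem 18(b), there are a.s. only finitely many phases.

For a fixed integer $n_0\ge0$, define $L^{(n_0)}_N$ as in Proposition 17, using the process $(X_{n_0+n})_{n\ge1}$ and the constraint in force in round $n_0+1$. Conditioning on $X_1,\dots,X_{n_0}$ fixes this constraint and leaves the later process $\alpha$-dominated by $\nu$. So Proposition 17(b) gives $L_N^{(n_0)}=o(N^{1/(1+\alpha)})$ a.s. With probability one, this holds for all $n_0$ at once.

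If the last phase begins in round $n_0+1$, then $M_N\le n_0+L_N^{(n_0)}$ for all $N$. This proves the rate, and the learner did not use $\alpha$.

*Case 3 and uniformly dominated processes.* Run Algorithm 1 with the betting rule for any constraint, for example the one containing only the empty sample. The memory is a streak, so Lemma 14 gives, for every $j$,
$$M_N\le3\sum_{n=1}^N\mathbf 1\{g_j(X_n)\ne\eta(X_n)\}+3(j+2).$$
Let $\mathbb X$ be uniformly dominated and let $\theta>0$. By Lemma 14, some $j$ makes the conditional expectation of every summand at most $\theta$. The strong law for bounded martingale differences gives $\limsup M_N/N\le3\theta$ a.s. Hence $M_N=o(N)$ a.s. ∎

The last argument did not use realizability. So the learner of Theorem 6 has three guarantees at once: the minimax bound, the little-$o$ rate on each realizable problem, and consistency for every Borel label function.

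## 7 Related work

**Nearest neighbor rules and consistency.** We take the uniformly dominated model and the almost-sure criterion from Dasgupta and So (2024). Bhattacharjee et al. (2025) prove consistency of the $k_n$-nearest neighbor rule in this model with noisy labels. Hanneke (2021) and Blanchard (2022) give learners that are consistent for larger families of processes, and their results imply our $o(N)$ upper bounds in Theorem 5. Theorem 12 is incomparable with the consistency theorem of Dasgupta and So. It allows every measure on $\mathbb R^D$, but concerns the condensed rule and power domination.

**Smoothed online learning.** The model goes back to Rakhlin et al. (2011) and Haghtalab et al. (2020). For unknown $\nu$, Block et al. (2024) analyze empirical risk minimization. Blanchard (2025) proves regret $O(\sqrt{dN/\sigma}\,\log^{5/2}N)$, together with the lower bound of Theorem 6 for $\alpha=1$, up to its constant. He reports that Block et al. obtained that lower bound concurrently. Voitovych et al. (2026) give an oracle-efficient learner, also with logarithmic losses. Blanchard, Shetty and Rakhlin (2026) show that uniform domination characterizes the families of distributions under which all VC classes are learnable, and give bounds for general $\varepsilon$.

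These works allow noisy or adversarial labels, and some address computation. Our results are for noiseless binary labels, and we make no efficiency claim for the betting rule.

**Rates for arbitrary classes.** The two kinds of trees, the random-branch lower bounds, and the extraction of forbidden patterns from data are due to Bousquet et al. (2021). Hanneke and Moran (2026) find optimal little-$o$ rates for agnostic i.i.d. learning. Hanneke and Wang (2024) use the same trees to characterize online consistency under general processes.

**Techniques.** Updating only on mistakes is classical (Hart, 1968; Littlestone, 1988). Lemma 9 is modeled on the first-moment bound for longest increasing subsequences (Hammersley, 1972), and Lemma 11 is a form of backwards analysis (Seidel, 1993). Predicting so that a gambler's capital cannot grow is the idea of defensive forecasting (Vovk et al., 2005). With only the bets $a_j$, our rule is weighted majority (Littlestone and Warmuth, 1994). Potentials that count shattered sets appear in Alon et al. (2021) and Goel et al. (2023). What is new here is the use of such potentials, at all scales $t$ at once, to recover the order of the mistakes while leaving the learner free to satisfy further bets.

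## A Proofs for Sections 2 and 3

*Proof of Proposition 7.* Choose a branch of the tree using independent fair labels. List its points level by level as $z_0,z_1,\dots$, with labels $Y_0,Y_1,\dots$. Each point depends only on labels at earlier levels. The points are distinct, because both values of $Y_i$ are consistent with the preceding examples. Put $\eta(z_i)=Y_i$, and $\eta=0$ elsewhere. Any process supported on the branch gives a realizable problem.

We take $X_n=z_{I_n}$, where the indices $I_n$ are independent of each other and of the labels. Time is divided into stages $j=1,2,\dots$, and stage $j$ uses $k_j$ new points. The measure $\nu$ gives each of them mass $m_j=2^{-j}/k_j$, and gives $z_0$ mass $1$. So $|\nu|=2$. Whenever no other point is shown, the process shows $z_0$.

- **(a)** Use the next $k_j$ points of the branch. In order, each receives $\lceil m_j^{-\alpha}\rceil$ rounds, and in each of these it is shown with probability $m_j^\alpha$. The process is $\alpha$-dominated. The stage lasts at most $2^{j+1}k_j^{1+\alpha}$ rounds, and each point appears with probability at least $1-1/e$.
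- **(b)** Use the points at level $k_j$, where $2\le k_1<k_2<\cdots$. The stage lasts $k_j$ rounds. In each, with probability $2^{-j}$, show a uniformly random one of these points. Then $\Pr(X_n\in E)\le\min\{1,\nu(E)\}\le\nu(E)^\alpha$. Each point appears with probability at least $1-\exp(-2^{-j})\ge(1-1/e)2^{-j}$.
- **(c)** Use the next $k_j$ points of the branch. In order, each receives one round, in which it is shown with probability $2^{-j}$. If $\nu(E)<\min_{i\le j}m_i$, then $\Pr(X_n\in E)\le2^{-j}$ for all $n$. So the process is uniformly dominated.

Apart from visits to $z_0$, the process never returns to an earlier level. Condition on all the indices and on the learner's seed. When $z_i$, $i\ge1$, first appears, the prediction and all earlier outcomes are functions of labels other than $Y_i$. Hence the mistake indicators at these first appearances are independent fair bits.

In every case, the number of points of stage $j$ that appear has mean at least $(1-1/e)2^{-j}k_j$. It also has variance at most $k_j$, by independence in (a) and (c), and by the Efron–Stein inequality in (b). Since $(1-1/e)/2>1/4$, the stage contains at least $2^{-j}k_j/4$ mistakes with probability tending to $1$ as $k_j\to\infty$.

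Let $N_j$ be the last round of stage $j$. With the earlier stages fixed, the hypothesis on $r$ gives $r(N_j)/k_j\to0$ as $k_j\to\infty$. We can therefore choose the $k_j$ successively so that
$$\Pr\big(M_{N_j}<r(N_j)\big)\le2^{-j}.$$
By Borel–Cantelli, a.s. $M_{N_j}\ge r(N_j)$ for all large $j$. By Fubini's theorem, this remains true for some fixed branch, which fixes $\eta$, $\nu$ and the law of $\mathbb X$. ∎

*Proof of the lower bound in Theorem 6.* Let $\mathcal X$ consist of $d$ disjoint copies of $[0,1]$ and an idle point $z_0$. Let $\mathcal H$ contain the functions that vanish at $z_0$ and are thresholds on each copy. Its VC dimension is $d$. Set
$$\gamma=V-1,\qquad \kappa=\min\big\{N,(N(\gamma d)^\alpha)^{1/(1+\alpha)}\big\},\qquad L=\lceil\kappa/d\rceil,\qquad q=\frac{\kappa}{2N}.$$

In each copy, draw a binary search of length $L$ with fair random answers, and let $\eta\in\mathcal H$ fit these answers. Give each of the $dL$ queries mass $\gamma/(dL)$, and give $z_0$ mass $1$. In each round, with probability $q$, pick a uniformly random copy and show its next query. Otherwise, or if that copy is exhausted, show $z_0$.

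We have $q\le(\gamma/L)^\alpha$. For $L=1$ this holds because $\gamma\ge1$. For $L>1$ it follows from $L\le2\kappa/d$ and $\kappa^{1+\alpha}\le N(\gamma d)^\alpha$. A set $E$ that omits $z_0$ and contains $a\le d$ of the upcoming queries thus has conditional probability
$$\frac{qa}{d}\le\Big(\frac{\gamma a}{dL}\Big)^\alpha\le\nu(E)^\alpha.$$
So the process is $\alpha$-dominated.

The number $U$ of times a given copy is picked is binomial, with mean $u=\kappa/(2d)\le L/2$. Since $\min\{L,U\}\ge U-U(U-1)/L$, the copy shows at least $u-u^2/L\ge u/2$ queries in expectation. Each causes a mistake with probability $1/2$. So the expected number of mistakes is at least $\kappa/8$, and the same holds for some fixed choice of the searches. Finally, use $\gamma\ge V/2$. ∎

## B Proofs for Section 4

*Proof of Lemma 9.* Replacing $F$ by a superset of equal measure, we may assume it is Borel. Let $\mu_n$ be the conditional law of $X_n$ given the past. Almost surely, $\mu_n(E)\le\nu(E)^\alpha$ holds on a countable generating algebra, and hence for all Borel $E$ by the monotone class theorem. Let $p_n=d\mu_n/d\nu$, chosen jointly measurable in the past and the point. Note that $p_n(X_n)>0$ a.s.

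Put $\Lambda=(e^4N/k)^{1/\alpha-1}$. We first show that, outside an event of probability $e^{-k}$,
$$\prod_{i=1}^kp_{n_i}(X_{n_i})\le\Lambda^k\qquad\text{for all }n_1<\dots<n_k\le N. \tag{5}$$
If $\alpha=1$, then $p_n\le1$ and there is nothing to prove. Otherwise let $\beta=\alpha/(1-\alpha)$. For $v>0$, the number $u=\mu_n(p_n>v)$ satisfies
$$u\le\nu(p_n>v)^\alpha\le(u/v)^\alpha,$$
so $u\le v^{-\beta}$. Define
$$\lambda=(N/k)^{1/\beta},\qquad U_n=\max\{1,\ p_n(X_n)/\lambda\}^{\beta/2}.$$
For $v\ge1$, we get $\Pr(U_n>v\mid\mathbb X_{<n})\le(k/N)v^{-2}$. Thus $\mathbb E[U_n\mid\mathbb X_{<n}]\le1+k/N$, and $\mathbb E\prod_{n\le N}U_n\le e^k$. By Markov's inequality, $\prod_{n\le N}U_n\le e^{2k}$ outside an event of probability $e^{-k}$. In that case every product in (5) is at most $\lambda^ke^{4k/\beta}=\Lambda^k$.

Now fix $n_1<\dots<n_k$. Condition on the past of $X_{n_k}$ and integrate that variable, then do the same for $X_{n_{k-1}}$, and so on. At each step the density cancels, giving
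$$\mathbb E\left[\frac{\mathbf 1_F(X_{n_1},\dots,X_{n_k})}{\prod_ip_{n_i}(X_{n_i})}\right]\le\nu^k(F).$$
So the probability that this subsequence lies in $F$ while (5) holds is at most $\Lambda^k\nu^k(F)$. Summing over the $\binom Nk\le(e^4N/k)^k$ choices of times proves the lemma. ∎

*Proof of Lemma 10.* Fix $0<\theta<1$ and let $k=\lceil\theta N^{1/(1+\alpha s)}\rceil\le N$. Then $N/k\le\theta^{-1-\alpha s}k^{\alpha s}$, so $(e^4N/k)^{1/\alpha}=O(k^s)$. By the hypothesis, for all large $N$,
$$(e^4N/k)^{1/\alpha}\,\nu^k(F_k)^{1/k}\le e^{-1}.$$
By closure under prefixes and Lemma 9, the longest subsequence then has length at least $k$ with probability at most $2e^{-k}$. These probabilities are summable over $N$. Apply Borel–Cantelli, and let $\theta\to0$ along a sequence. ∎
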